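# Generalized Flows Beyond Submodularity: Flow-Cut Gap versus Submodular Approximation in Higher Order MRF-MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the gadget based flow graphs of Generic Cuts, max flow equals min cut when the clique potentials are submodular. Other potentials are commonly replaced by submodular surrogates. We ask whether a potential for which max flow stays close to min cut must itself be close to a submodular one. We consider 2-label potentials on $k$ pixels that are non-negative and vanish on the two uniform labelings. We give an exact formula for the worst ratio $\gamma$ of minimum energy to max flow, and show that rounding the dual of the flow problem gives a $\gamma$-approximation. For every $\gamma>1$ there are symmetric potentials with ratio at most $\gamma$ on which every fixed submodular surrogate loses a factor $\Omega(k^{1/2-1/(2\gamma)})$. Conversely, for every $\varepsilon>0$, every symmetric potential with ratio $\gamma$ is within a factor $(2\gamma)^{C(\varepsilon)}k^{1/2+\varepsilon}$ of a sum of Potts potentials. The worst case exponent therefore tends to $1/2$ as $\gamma$ grows. Without symmetry, we show that the limiting exponent lies between $1$ and $3/2$.

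**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Flow-Cut Gap, Submodular Approximation

## 1 Introduction

MAP inference in a Markov Random Field with labels $a$ and $b$ asks for the set $S$ of pixels labeled $a$ that minimizes

$$E(S)=\sum_{p\in S}D_p(a)+\sum_{p\notin S}D_p(b)+\sum_{\mathbf c}W_{\mathbf c}(S\cap \mathbf c). \tag{1}$$

Here $D_p\ge0$ is the data term and $W_{\mathbf c}$ is the potential of clique $\mathbf c$. Arora, Banerjee, Kalra and Maheshwari [1] model each clique by a gadget whose flows obey one dual feasibility constraint (DFC) per labeling. They prove that max flow equals minimum energy when the potentials are submodular, and compute it by their Generic Cuts algorithm.

Submodularity is easily lost. The square root of the number of cut grid edges, used in [1] on $2\times2$ windows, already fails on a $2\times3$ window. Number its rows $1,2,3$ and $4,5,6$. The sets $\{1,2,4\}$ and $\{2,4,6\}$ cut $3$ and $7$ edges, their union and intersection cut $5$ each, and $\sqrt3+\sqrt7<2\sqrt5$.

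There are two ways to proceed with such a potential $W$.

- **Surrogates:** Replace $W$ by a submodular potential and minimize exactly, as suggested in [1] (see also [2], [3]). The loss is the multiplicative distance $\delta(W)$ from $W$ to the submodular potentials. We call it the *distortion*.
- **Flows:** Keep the DFCs of $W$ and compute the max flow, which is still a lower bound on the energy. The loss is the worst ratio $\gamma(W)$ of minimum energy to max flow. We call it the *gap*.

The gap never exceeds the distortion, and the known cases suggest that the two agree. For cardinality based potentials on four pixels, Bengali and Veldt [4] show that the best surrogate matches the integrality gap of the basic LP. Adriaens et al. [5] extend this to some larger cliques. We know of no comparison for general potentials. The question is whether an approximate max flow min cut theorem always comes from approximate submodularity.

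We show that it does not, and we determine by how much it can fail. Call $W$ *symmetric* if exchanging the labels leaves it unchanged. Let $\Delta(k,\gamma)$ be the supremum of the distortion over symmetric potentials on at most $k$ pixels with gap at most $\gamma$. Throughout, potentials are non-negative and zero on uniform labelings. For $k\ge4$, $\gamma>1$ and $\varepsilon>0$ we prove

$$\tfrac16\,k^{\frac12-\frac1{2\gamma}}\;\le\;\Delta(k,\gamma)\;\le\;(2\gamma)^{C(\varepsilon)}\,k^{\frac12+\varepsilon}. \tag{2}$$

Thus any gap above $1$ allows polynomial distortion, and $\Delta(k,\log k)=k^{1/2+o(1)}$. The upper bound is the main technical result. Its surrogate is a sum of higher order Potts potentials [6].

Several ingredients come from earlier work.

- Rounding by thresholds rests on the Lovász extension [7], as in [8].
- Our examples start from a maximum of additive functions that Badanidiyuru et al. [9] showed to be far from submodular. We raise it to a power below one. The effect on the gap resembles the effect of such powers on maximal functions [10].
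- Bounds near $\sqrt k$ for approximating monotone functions appear in [9], [11]. For symmetric functions that are already submodular, Devanur et al. [12] obtain a cut function within a factor $k-1$ from a Gomory–Hu tree [13].
- Our upper bound adapts that tree, and an averaging argument of Razborov [14], to functions that need not be submodular.

Section 2 sets up the flow problem and Section 3 determines the gap. Sections 4 and 5 prove the two sides of (2). Section 6 treats potentials without symmetry, and Section 7 lists open questions. The lemmas are proved in the Supplementary Material.

## 2 Gadget Flows and Their Dual

Let $K$ be a clique of $k\ge2$ pixels. A *potential* is a function $W:2^K\to\mathbb R_{\ge0}$ with $W(\emptyset)=W(K)=0$. We call $W(S)$ the *cost* of $S$. A set *cuts* $P$ if it contains some but not all of $P$. It *separates* $p$ and $q$ if it cuts $\{p,q\}$.

Let $y_p$ be the net flow that a gadget delivers to pixel $p$, and write $y(S)=\sum_{p\in S}y_p$. The DFCs and flow conservation confine $y$ to

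$$B(W)=\{y:\ y(K)=0,\ \ y(S)\le W(S)\text{ for all }S\subseteq K\}.$$

Each pixel has an edge from the source with capacity $D_p(a)$ and an edge to the sink with capacity $D_p(b)$. An *ordinary edge* $p\to q$ is the gadget of a multiple of the potential $[p\notin S,\ q\in S]$. We price a cut by the energy (1) of its sink side.

For $x\in\mathbb R^K$ define

$$h_W(x)=\max_{y\in B(W)}\langle y,x\rangle,\qquad \widehat W(x)=\int_{-\infty}^{\infty}W(\{x>t\})\,dt .$$

Lovász [7] showed that $\widehat W=h_W$ if and only if $W$ is submodular.

Without submodularity, augmenting paths can stall [1, Section 4]. The max flow is nevertheless a linear program of size polynomial in the potential tables. By LP duality its value is

$$\min_{x}\ \sum_p\big(D_p(a)\,(x_p)_+ +D_p(b)\,(1-x_p)_+\big)+\sum_{\mathbf c}h_{W_{\mathbf c}}(x_{\mathbf c}), \tag{3}$$

where $x$ ranges over all real vectors on the pixels.

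**Definition 2.1.** *The* gap *$\gamma(W)$ is the least $\gamma\ge1$ with $\widehat W\le\gamma h_W$. The* distortion *$\delta(W)$ is the least $\delta\ge1$ such that $g\le W\le\delta g$ for some submodular potential $g$. Either may be infinite.*

For such a $g$ we have $\widehat W\le\delta\widehat g=\delta h_g\le\delta h_W$. Hence $\gamma(W)\le\delta(W)$.

Dualizing the definition of $h_W$ shows that $\gamma(W)$ is also the least $\gamma\ge1$ for which

$$\widehat W(x)\le\gamma\sum_i\lambda_iW(S_i)\quad\text{whenever }x=\sum_i\lambda_i1_{S_i}+\text{const},\ \ \lambda_i\ge0. \tag{4}$$

If $W$ is symmetric, coefficients of either sign are allowed, with $|\lambda_i|$ on the right.

## 3 Max Flow Min Cut Relationship

Suppose that every clique has gap at most $\gamma$. Let $x$ be optimal in (3), and take $S=\{x>t\}$ with $t$ uniform in $(0,1)$. Then $p\in S$ with probability at most $(x_p)_+$, and $p\notin S$ with probability at most $(1-x_p)_+$. Since potentials are non-negative, clique $\mathbf c$ has expected cost at most $\widehat W_{\mathbf c}(x_{\mathbf c})\le\gamma h_{W_{\mathbf c}}(x_{\mathbf c})$. So some threshold has energy at most $\gamma$ times the max flow.

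This constant cannot be improved. Suppose that $\widehat W(x)>\beta h_W(x)$ for some $\beta\ge1$. Both sides are continuous, positively homogeneous and unchanged by adding a constant to $x$. We may therefore assume that $x$ has distinct integer entries in $[0,M]$.

Take the pixels $-M,\dots,N+M$, and place $W$ on $(x_1+j,\dots,x_k+j)$ for $j=-M,\dots,N$. Add edges of very large capacity from the source to $0$, from $N$ to the sink, and from each $i+1$ to $i$. The labelings that cut none of these edges are the sets $\{i>u\}$ with $0\le u<N$. Each has energy exactly $\widehat W(x)$.

Giving pixel $i$ the value $i/N$ in (3) bounds the max flow by $(N+M+1)h_W(x)/N$. For large $N$, the minimum energy exceeds $\beta$ times this bound. We obtain:

**Theorem 3.1.** *The gap $\gamma(W)$ is the least constant $\gamma\ge1$ such that minimum energy is at most $\gamma$ times max flow in every flow graph built from non-negative multiples of $W$ and ordinary edges. When it is finite, thresholding an optimal solution of (3) gives a $\gamma(W)$-approximate labeling.*

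The distortion has a corresponding meaning for surrogates.

**Lemma 3.2.** *Let $W$ and $g$ be potentials that are positive on non-uniform labelings, with $g$ submodular. On the flow graphs of Theorem 3.1, replacing $W$ by $g$ and minimizing exactly has worst case approximation ratio at least $\delta(W)$.*

## 4 Small Gap with Large Distortion

### 4.1 Concave Powers

Let $G(A)=\max_i u_i(A)$ for finitely many non-negative vectors $u_i$. Fix $0<\theta<1$ and put $F=G^\theta$. Although $F$ need not be submodular, one additive function can follow it along any chain.

**Lemma 4.1.** *For every chain $A_1\subseteq\dots\subseteq A_n$ there is a vector $y\ge0$ with $y(A_j)\ge F(A_j)$ for all $j$, and $y(A)\le F(A)/(1-\theta)$ for all sets $A$.*

Let $u=\sum_i\lambda_i1_{A_i}$ for arbitrary sets $A_i$ and $\lambda_i\ge0$. Apply the lemma to the level sets of $u$, and use $\int_0^\infty y(\{u>t\})\,dt=\langle y,u\rangle$. This gives, with $\gamma=1/(1-\theta)$,

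$$\int_0^\infty F(\{u>t\})\,dt\le\gamma\sum_i\lambda_iF(A_i). \tag{5}$$

As in the robust Potts model [15], we charge a labeling for the cheaper of its two corrections to a uniform labeling.

**Lemma 4.2.** *Let $F$ be monotone with $F(\emptyset)=0$, and suppose that (5) holds for all such $u$, with some $\gamma\ge1$. Then $W(S)=\min\{F(S),F(K\setminus S)\}$ is a symmetric potential with gap at most $\gamma$.*

### 4.2 Example

Let $K$ be an $m\times m$ window with $m\ge2$. Let $G(A)$ be the largest number of pixels of $A$ in one row. Define

$$W_\theta(S)=\min\{G(S),\,G(K\setminus S)\}^\theta .$$

We compare two random sets. Choose $j$ uniformly from $1,\dots,m$, and let $P$ consist of one uniform pixel from each of the first $j-1$ rows, chosen independently. Let $\mathsf H$ be $P$ together with all of row $j$. Let $\mathsf L$ be $P$ with probability $1/2$, and otherwise one independent uniform pixel from every row.

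**Lemma 4.3.** *Every non-negative submodular function $\varphi$ satisfies $\mathbb E\,\varphi(\mathsf H)\le2\,\mathbb E\,\varphi(\mathsf L)$.*

We always have $W_\theta(\mathsf L)\le1$ and $W_\theta(\mathsf H)\ge(m-1)^\theta$. If $g\le W_\theta\le\delta g$ with $g$ submodular, then $(m-1)^\theta\le\delta\,\mathbb E\,g(\mathsf H)\le2\delta$. Together with Lemma 4.2, this proves:

**Theorem 4.4.** *For $0<\theta<1$ and $m\ge2$, the symmetric potential $W_\theta$ on $m^2$ pixels has gap at most $1/(1-\theta)$ and distortion at least $(m-1)^\theta/2$.*

For $\theta=1/2$, flows give a 2-approximation for every window size, while every fixed surrogate loses $\Omega(k^{1/4})$. Taking $\theta=1-1/\gamma$ and $m=\lfloor\sqrt k\rfloor$ gives the lower bound in (2), since $m-1\ge\sqrt k/3$.

## 5 Surrogate Construction

A *Potts sum* is a non-negative combination of the functions $S\mapsto[S\text{ cuts }P]$. Every Potts sum is a submodular potential.

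In this section $W$ is symmetric and satisfies (4) with a finite $\gamma$. Until Section 5.4 we also assume that $W$ is positive on non-uniform labelings. Fix $0<\varepsilon\le1$. We write $A\lesssim B$ for $A\le(2\gamma)^{C}k^{c\varepsilon}B$, where $c$ is absolute and $C$ depends only on $\varepsilon$.

### 5.1 Combining Labelings

Each use of (4) costs a factor $\gamma$. We can therefore afford only a bounded number of successive uses, although each may involve many sets.

**Lemma 5.1.** *Let $\sigma=\sum_{i=1}^nW(S_i)$.*

1. *The union and the intersection of the $S_i$ each cost at most $\gamma\sigma$. This part does not need symmetry.*
2. *If $1_T=\sum_i\pm1_{S_i}$, then $W(T)\le\gamma\sigma$.*
3. *The symmetric difference of the $S_i$ costs at most $\gamma^2\sigma$.*
4. *If the $S_i$ are disjoint, then $\sum_iW(S\cap S_i)\le\gamma^2(W(S)+2n\sigma)$ for every $S$.*

The *cells* of a family of sets are the classes of pixels that no member of the family separates. Any labeling of the cells is nearly as cheap as the family itself.

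**Lemma 5.2.** *If $T$ is a union of cells of $S_1,\dots,S_n$, then $W(T)\lesssim\sum_iW(S_i)$.*

### 5.2 Blocks

Let $\kappa(p,q)$ be the least cost of a set separating $p$ and $q$, with $\kappa(p,p)=\infty$. Since $\kappa(p,r)\ge\min\{\kappa(p,q),\kappa(q,r)\}$, the relations $\kappa\ge\tau$ and $\kappa>\tau$ are equivalence relations. We call their classes, over all $\tau$, *blocks*. Any two blocks are nested or disjoint, and singletons are blocks.

The *strength* of a block $P$ is $\kappa_P=\min_{p,q\in P}\kappa(p,q)$. A set that cuts $P$ costs at least $\kappa_P$. If $p\in P$ and $q\notin P$, then $\kappa(p,q)<\kappa_P$.

**Lemma 5.3.** *Let $P_1,\dots,P_N$ be disjoint blocks, with $\kappa(p,q)\le\tau$ whenever $p$ and $q$ lie in different ones.*

1. *There are $N-1$ sets of cost at most $\tau$ such that, for any two of the blocks, one of these sets contains one block and misses the other.*
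2. *There is a partition $R_1,\dots,R_N$ of $K$ with $R_i\supseteq P_i$ such that, for all $S$,*
$$\sum_iW(S\cap R_i)\le\Lambda_\varepsilon\,(W(S)+N\tau),\qquad\Lambda_\varepsilon=(2\gamma)^{C(\varepsilon)}k^\varepsilon .$$

Placing a Potts potential on every block can overcharge a labeling that cuts many blocks at once. A suitable subfamily avoids this.

**Lemma 5.4.** *There is a family $\mathcal L$ of non-singleton blocks, with $K\in\mathcal L$, such that:*

1. *The Potts sum $g_0(S)=\sum_{P\in\mathcal L}\kappa_P\,[S\text{ cuts }P]$ satisfies $g_0\lesssim W$.*
2. *Any two distinct pixels $p,q$ lie in some $P\in\mathcal L$ with $\kappa_P>\kappa(p,q)/(2k^\varepsilon)$.*

### 5.3 A Surrogate That Is Good on Average

Fix weights $\nu(S)\ge0$ on the non-uniform labelings. Write $\nu(f)=\sum_S\nu(S)f(S)$, and assume $\nu(W)=1$. Let $d(p,q)$ be the total weight of the sets that separate $p$ and $q$. We construct a Potts sum $g\ge W$ with $\nu(g)\lesssim\sqrt k$.

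For each $\tau=2^j$ with $j\in\mathbb Z$, put $\tau^*=2k^\varepsilon\tau$. Consider three partitions of $K$ into blocks.

- The *parts* are the maximal members of $\mathcal L$ of strength greater than $\tau$, together with the remaining singletons.
- $\mathcal B$ consists of the classes of $\kappa>\tau^*$.
- $\mathcal B^-$ consists of the classes of $\kappa>\tau/k$.

By Lemma 5.4(2), pixels in different parts have $\kappa\le\tau^*$. So $\mathcal B$ refines both of the other partitions.

**Sampling.** Put $\rho=\tau\sqrt k$, and sample each set $S$ independently with probability $\min\{1,\rho\nu(S)\}$. Call a part *spread* if some sampled set cuts it.

The expected total cost of the sample is at most $\rho$. The expected number of spread parts is at most $\rho\,\nu(g_0)/\tau\lesssim\sqrt k$. A pair $p,q$ remains unseparated with probability at most $e^{-\rho d(p,q)}$.

By Markov's inequality and a union bound, we can fix a sample with three properties. Its cost is at most $4\rho$. It has $\lesssim\sqrt k$ spread parts. Every pair it leaves unseparated satisfies

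$$d(p,q)\le(2\ln k+2)/\rho. \tag{6}$$

**Cells.** Add to the sample the sets given by Lemma 5.3(1) for the spread parts, and those given for $\mathcal B^-$. The former cost at most $\tau^*$ each, and the latter at most $\tau/k$ each. The enlarged family has total cost $\lesssim\tau\sqrt k$.

Each cell of this family meets at most one spread part and lies inside one member of $\mathcal B^-$. No added set cuts a member of $\mathcal B$. Hence every member of $\mathcal B$ outside the spread parts lies inside one cell.

Give each cell a *root* pixel, chosen in a spread part if the cell meets one. For each $Q\in\mathcal B\setminus\mathcal B^-$ outside the spread parts, pick $p_Q\in Q$ and let $r_Q$ be the root of its cell. Summing over these $Q$, define

$$g_\tau(T)=\sum_QW(Q)\,[T\text{ separates }p_Q\text{ and }r_Q].$$

**Domination.** Suppose that $g_0(T)\le\tau$. Then $T$ is a union of parts. Let $T'$ be the union of the cells whose roots lie in $T$.

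The sets $T$ and $T'$ agree on every spread part, by the choice of roots. They also agree on any other block of $\mathcal B\cap\mathcal B^-$, because such a block is a whole cell. On each remaining block $Q\in\mathcal B$, both sets are constant, and they differ exactly when $T$ separates $p_Q$ and $r_Q$. Lemmas 5.1(2) and 5.2 now give

$$W(T)\le\gamma\big(W(T')+g_\tau(T)\big)\lesssim\tau\sqrt k+g_\tau(T). \tag{7}$$

**Average cost.** Let $N_\tau=|\mathcal B\setminus\mathcal B^-|$. Apply Lemma 5.3(2) to these blocks with $S=K$. This gives regions $R_Q$ with $\sum_QW(R_Q)\lesssim N_\tau\tau$.

Let $Q^-$ be the member of $\mathcal B^-$ that contains $Q$. It is a union of blocks of $\mathcal B\setminus\mathcal B^-$, so $Q=R_Q\cap Q^-$. By Lemma 5.3(1), $Q^-$ is an intersection of fewer than $k$ sets of cost at most $\tau/k$. Hence $W(Q^-)\le\gamma\tau$ and $\sum_QW(Q)\lesssim N_\tau\tau$. By (6),

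$$\nu(g_\tau)\lesssim N_\tau/\sqrt k. \tag{8}$$

Let $n(u)$ be the number of classes of $\kappa>u$. A member of $\mathcal B^-$ that splits into $i\ge2$ blocks contributes $i\le2(i-1)$ to $N_\tau$. Therefore $N_\tau\le2(n(\tau^*)-n(\tau/k))$. The function $n$ rises from $1$ to $k$, and each of its jumps is counted for $O(\log k)$ values of $\tau$. So $\sum_\tau N_\tau=O(k\log k)$, and only finitely many $g_\tau$ are non-zero.

For a non-uniform $T$ we have $g_0(T)>0$. Apply (7) with the scale satisfying $\tau/2<g_0(T)\le\tau$. This shows that

$$W\lesssim\sqrt k\,g_0+\sum_\tau g_\tau .$$

By (8) and Lemma 5.4(1), the right side has $\nu$-value $\lesssim\sqrt k$. A multiple of it is the required $g$.

### 5.4 A Surrogate That Is Good Everywhere

Let $\mathcal G$ be the polyhedron of Potts sums $g\ge W$. LP duality gives

$$\min_{g\in\mathcal G}\ \max_{S\ne\emptyset,K}\frac{g(S)}{W(S)}=\max_{\nu:\,\nu(W)=1}\ \min_{g\in\mathcal G}\nu(g)\lesssim\sqrt k .$$

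If $W$ vanishes on some non-uniform labeling, apply this to $W+\zeta\,[S\text{ cuts }K]$. That potential satisfies (4) with the same $\gamma$, because (4) is linear in $W$ and the added term is submodular. Potts sums form a closed cone, so we may let $\zeta\to0$ along a convergent subsequence. Rescaling $\varepsilon$ gives the upper bound in (2).

**Theorem 5.5.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. For every symmetric potential $W$ on $k$ pixels with finite gap $\gamma$, some Potts sum $g$ satisfies*

$$W\le g\le(2\gamma)^{C(\varepsilon)}k^{1/2+\varepsilon}\,W .$$

## 6 Potentials Without Symmetry

Theorem 5.5 fails without symmetry. Take two disjoint $m\times m$ windows $K_1$ and $K_2$. Let $F=G^\theta$ be as in Section 4.2, and put

$$W(S)=F(S\cap K_1)\,F(K_2\setminus S).$$

Given $x$, apply Lemma 4.1 to the two chains that its level sets induce, obtaining vectors $y$ and $y'$. The function $g(S)=y(S\cap K_1)\,y'(K_2\setminus S)$ is a directed cut function, so it is submodular. It is at least $W$ on the level sets of $x$, and at most $(1-\theta)^{-2}W$ everywhere. Hence $\widehat W(x)\le\widehat g(x)=h_g(x)\le(1-\theta)^{-2}h_W(x)$.

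Now let $g\le W$ be any submodular potential. The function $g(A\cup(K_2\setminus B))$ is non-negative and submodular in each of $A\subseteq K_1$ and $B\subseteq K_2$ separately. Apply Lemma 4.3 in each argument. The mean of this function on two independent copies of $\mathsf H$ is then at most $4$, while $W$ equals $m^{2\theta}$ there.

For an upper bound, we decompose an arbitrary potential $W$ by pixels. For $B\subseteq K\setminus\{p\}$ put

$$F_p(B)=\min\{W(S):\ p\in S,\ S\cap B=\emptyset\}.$$

**Lemma 6.1.** *If $W$ has finite gap $\gamma$, then for each $p$ there is a submodular potential $\varphi_p$ with*

$$[p\in S]\,F_p(K\setminus S)\le\varphi_p(S)\lesssim\sqrt k\,W(S).$$

For $p\in S$, a set attaining $F_p(K\setminus S)$ contains $p$ and lies inside $S$. These sets have union $S$. So Lemma 5.1(1) gives $W\le\gamma\sum_p\varphi_p\lesssim k^{3/2}W$. We have proved:

**Theorem 6.2.** *For $0<\theta<1$ and $k=2m^2$ with $m\ge2$, some potential on $k$ pixels has gap at most $(1-\theta)^{-2}$ and distortion at least $(k/2)^\theta/4$. For every $\varepsilon>0$, every potential on $k$ pixels with finite gap $\gamma$ has distortion at most $(2\gamma)^{C(\varepsilon)}k^{3/2+\varepsilon}$.*

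## 7 Conclusion

Gadget flows give constant factor guarantees for some potentials that no submodular function approximates well. For symmetric potentials of bounded gap, the exponent of this advantage is at most $1/2$, and it approaches $1/2$ as the bound on the gap grows.

We have not determined the exponent for a fixed gap. Without symmetry, the limiting exponent remains open between $1$ and $3/2$. Our guarantees also use an LP solver. It would be useful to obtain them by a combinatorial algorithm of the kind given in [1].

## Appendix: Supplementary Material

### Proof of Lemma 3.2

Let $A$ maximize $W/g$ over non-uniform labelings, and let $A'$ minimize it. Edges of very large capacity can tie a pixel to a fixed label or to another pixel. Take one free pixel $z$ and two cliques.

The first clique has weight $w$. Its positions in $A$ are tied to $z$, and the others to $b$. The second has weight $1$. Its positions in $A'$ are tied to $a$, and the others to $z$.

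Labeling $z$ by $a$ costs $wW(A)$, and labeling it by $b$ costs $W(A')$. If $w<g(A')/g(A)$, the surrogate chooses $a$. As $w$ increases to this value, the ratio of the two costs tends to $\max(W/g)/\min(W/g)$. This is at least $\delta(W)$, as we see by rescaling $g$. ∎

### Proof of Lemma 4.1

For $0<s\le G(A_n)$, let $A_j$ be the first member of the chain with $G(A_j)\ge s$. Let $v_s$ be a vector $u_i$ attaining $G(A_j)$, restricted to $A_j$ and divided by $G(A_j)$. It is a probability vector on $A_j$, and $v_s(A)\le\min\{1,G(A)/s\}$ for every $A$. Put

$$y=\int_0^{G(A_n)}v_s\,\theta s^{\theta-1}\,ds .$$

For any $j$ and any $s\le G(A_j)$, the vector $v_s$ is supported on $A_j$. Hence $y(A_j)\ge G(A_j)^\theta$.

If $G(A)=0$, then $y(A)=0$. Otherwise

$$y(A)\le G(A)^\theta+G(A)\int_{G(A)}^\infty\theta s^{\theta-2}\,ds=\frac{G(A)^\theta}{1-\theta}.\qquad∎$$

### Proof of Lemma 4.2

Let $x$ be as in (4), and let $I=\{i:W(S_i)=F(S_i)\}$. After adding a constant, $x=u-v$, where

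$$u=\sum_{i\in I}\lambda_i1_{S_i},\qquad v=\sum_{i\notin I}\lambda_i1_{K\setminus S_i}.$$

For $t>0$ we have $\{x>t\}\subseteq\{u>t\}$, so $W(\{x>t\})\le F(\{u>t\})$. For $t<0$ we have $\{x\le t\}\subseteq\{v\ge-t\}$, so $W(\{x>t\})\le F(\{v\ge-t\})$. Integrating and applying (5) to $u$ and to $v$ gives (4). ∎

### Proof of Lemma 4.3

Let $a_j$ be the mean of $\varphi$ on a set with one uniform pixel from each of the first $j$ rows. By submodularity, adding row $j$ to $P$ raises $\varphi$ by at most the sum of the $m$ separate increments. So, given $j$, the mean of $\varphi(\mathsf H)$ is at most $a_{j-1}+m(a_j-a_{j-1})$. Averaging over $j$ and using $a_0\ge0$ gives

$$\mathbb E\,\varphi(\mathsf H)\le\frac1m\sum_{j=1}^ma_{j-1}+a_m=2\,\mathbb E\,\varphi(\mathsf L).\qquad∎$$

### Proof of Lemma 5.1

For an integer vector $x$ we have $\widehat W(x)=\sum_{j\in\mathbb Z}W(\{x\ge j\})$.

1. The union and the intersection are level sets of $x=\sum_i1_{S_i}$. Apply (4).
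2. Apply (4) to $x=1_T$.
3. With $x$ as in part 1, the symmetric difference has indicator $\sum_{j\ge1}(-1)^{j-1}1_{\{x\ge j\}}$. By part 2, it costs at most $\gamma\widehat W(x)\le\gamma^2\sigma$.
4. Put $x=1_S+\sum_i2i\,1_{S_i}$. Then $1_{S\cap S_i}=1_{\{x\ge2i+1\}}-1_{\{x\ge2i+2\}}$, and different $i$ use different levels. By part 2, the sum is at most $\gamma\widehat W(x)$. By (4), this is at most $\gamma^2(W(S)+2n\sigma)$. ∎

### Proof of Lemma 5.2

Let $\sigma=\sum_iW(S_i)$ and $\ell=\lceil2\log_2k\rceil$. The symmetric difference of a uniformly random subfamily separates two given cells with probability $1/2$. There are fewer than $k^2/2$ pairs of cells, so some $\ell$ such sets separate all of them. Each of these sets costs at most $\gamma^2\sigma$.

Put $e=\lceil8/\varepsilon\rceil$, and divide the $\ell$ sets into $e$ groups of size at most $\lceil\ell/e\rceil$. The cells of group $j$ form a partition $\mathcal C_j$ with at most $b=2^{\lceil\ell/e\rceil}\le4k^{2/e}$ members. Each member costs at most $\gamma^3\ell\sigma$, by Lemma 5.1(1).

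Let $U_j$ be a uniformly random union of members of the common refinement of $\mathcal C_1,\dots,\mathcal C_j$. Put $a_j=\mathbb E\,W(U_j)$. For $j=0$ the refinement is $\{K\}$, so $a_0=0$.

The set $U_j$ has the law of $\bigcup_{C\in\mathcal C_j}(C\cap U^C)$, where the $U^C$ are independent copies of $U_{j-1}$. Parts 1 and 4 of Lemma 5.1 give

$$a_j\le\gamma\,\mathbb E\sum_{C\in\mathcal C_j}W(C\cap U_{j-1})\le\gamma^3\big(a_{j-1}+2b^2\gamma^3\ell\sigma\big).$$

Thus $a_e\le2e\,\gamma^{3e+3}b^2\ell\sigma\lesssim\sigma$.

Both $U_e$ and $U_e\triangle T$ are uniformly random unions of the original cells, and their symmetric difference is $T$. By Lemma 5.1(3), $W(T)\le2\gamma^2a_e$. ∎

### Proof of Lemma 5.3

Take any two or more of the blocks. Let $S$ be a cheapest set that separates two pixels lying in different chosen blocks. Then $W(S)\le\tau$.

For each chosen block $P$, take $p\in P$ and $q$ in another chosen block. Then $W(S)\le\kappa(p,q)<\kappa_P$. So $S$ cuts none of the chosen blocks, and it divides them into two non-empty collections. Recursing gives a binary tree with $N$ leaves and $N-1$ sets. This proves part 1.

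Send each pixel down the tree according to its membership in these sets. The *region* of a node is the set of pixels that reach it. It is an intersection of at most $N$ sets of cost at most $\tau$, so it costs at most $\gamma N\tau$.

Order the leaves by putting, at each node, a child with the fewest leaves on the left. A path from the root then takes at most $\log_2k$ left steps. Consider the leaves from a given one onward. The union of their regions is the disjoint union of that leaf's region and one region for each left step on its path.

Put $\ell=1+\log_2k$. The union $C$ of the regions of any interval of leaves therefore has an indicator that is a signed sum of at most $2\ell$ region indicators. Hence

$$W(C)\le2\gamma^2\ell N\tau .$$

Fix an integer $b\ge2$ and put $D=4b^2\gamma^2\ell$. We show by induction on $e$ that, if $N\le b^e$, some partition with $R_i\supseteq P_i$ satisfies

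$$\sum_iW(S\cap R_i)\le\gamma^{2e}\big(W(S)+eDN\tau\big)\quad\text{for all }S .$$

For $e=0$, take $R_1=K$.

For $e>0$, divide the leaves into at most $b$ non-empty intervals of at most $b^{e-1}$ leaves each. Let $C_j$ be the union of the regions in interval $j$. The induction hypothesis, applied to the blocks in $C_j$, gives a partition of $K$. Intersect its members with $C_j$, and do this for every $j$. The resulting sets $R_i$ partition $K$ and satisfy

$$\sum_iW(S\cap R_i)\le\gamma^{2e-2}\Big(\sum_jW(S\cap C_j)+(e-1)DN\tau\Big).$$

Lemma 5.1(4) bounds the inner sum by $\gamma^2(W(S)+DN\tau)$. This completes the induction. Part 2 follows with $e=\lceil4/\varepsilon\rceil$ and $b=\lceil k^{1/e}\rceil$. ∎

### Proof of Lemma 5.4

Give each non-singleton block the rank $r(P)=\lfloor\log_2(\kappa_P|P|^\varepsilon)\rfloor$. Put $P$ in $\mathcal L$ if its rank exceeds the rank of every strictly larger block containing it. In particular, $K\in\mathcal L$.

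For part 2, let $P$ be the class of $\kappa\ge\kappa(p,q)$ that contains $p$. Among the blocks containing $P$, consider those of maximum rank, and let $Q$ be the largest. Then $Q\in\mathcal L$, and

$$\kappa_Qk^\varepsilon\ge2^{r(P)}>\kappa_P/2\ge\kappa(p,q)/2 .$$

For part 1, fix a non-uniform $S$. It cuts fewer than $k$ blocks, each of strength at most $W(S)$. Those of strength at most $W(S)/k$ contribute at most $W(S)$ to $g_0(S)$. Group the other members of $\mathcal L$ that $S$ cuts by rank and by $\lfloor\log_2|P|\rfloor$. There are $O(\log^2k)$ groups, so it suffices to bound one.

Suppose a group has $t$ members, with rank $r$ and sizes in $[m,2m)$. They are disjoint, since nested members of $\mathcal L$ have different ranks. With $\tau=2^rm^{-\varepsilon}$, their strengths lie in $(\tau/2,2\tau)$.

Let $\Lambda=\Lambda_{\varepsilon^2}$ be the factor in Lemma 5.3 for the parameter $\varepsilon^2$. Put

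$$M=\lceil(4\Lambda)^{1/\varepsilon}\rceil,\qquad\tau'=\tau M^{-\varepsilon}\le\frac{\tau}{4\Lambda}.$$

A block $Q$ containing at least $M$ members of the group has $|Q|\ge Mm$ and $r(Q)<r$. Hence $\kappa_Q<\tau'$. Each class of $\kappa\ge\tau'$ therefore contains fewer than $M$ members. Each member lies inside one such class, since its strength exceeds $\tau'$. So we can choose $t'\ge t/M$ members in distinct classes.

Apply Lemma 5.3(2) to the chosen members. Each $S\cap R_i$ cuts $P_i$, and so costs more than $\tau/2$. Thus

$$t'\tau/2\le\Lambda\,(W(S)+t'\tau')\le\Lambda W(S)+t'\tau/4 .$$

It follows that $t'\tau\le4\Lambda W(S)$. The group contributes at most $2t\tau\le8M\Lambda W(S)\lesssim W(S)$. ∎

### Proof of Lemma 6.1

The function $F_p$ is monotone, and $F_p(\emptyset)=0$. We first check (5).

Let $u=\sum_i\lambda_i1_{B_i}$, and let $S_i$ attain $F_p(B_i)$. Put $x=\sum_i\lambda_i1_{S_i}$ and $\lambda=\sum_i\lambda_i$. Then $x_p=\lambda$, and $x\le\lambda-u$ on the other pixels. For $t>0$, the set $\{x>\lambda-t\}$ contains $p$ and misses $\{u>t\}$. So the left side of (5) is at most $\widehat W(x)$, and (5) follows from (4).

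Define a symmetric potential by $V(S)=F_p(S)$ if $p\notin S$, and $V(S)=F_p(K\setminus S)$ otherwise. Repeat the proof of Lemma 4.2 with $I=\{i:p\notin S_i\}$. Now $u_p=v_p=0$, so $p\in\{x>t\}$ exactly when $t<0$, and the same two estimates hold. Hence $\gamma(V)\le\gamma$.

Theorem 5.5 gives a submodular $g$ with $V\le g\lesssim\sqrt k\,V$. Put

$$G_p(B)=\min\{g(B'):\ B\subseteq B'\subseteq K\setminus\{p\}\}.$$

This function is monotone. It is submodular, as we see by taking unions and intersections of minimizers. Since $F_p$ is monotone, $F_p\le G_p\lesssim\sqrt k\,F_p$.

Let $\varphi_p(S)=G_p(K\setminus S)$ if $p\in S$, and $\varphi_p(S)=0$ otherwise. For two sets that both contain $p$, the submodular inequality for $\varphi_p$ is that of $G_p$. If exactly one contains $p$, it follows from monotonicity. If neither does, all terms vanish. Finally, $F_p(K\setminus S)\le W(S)$ whenever $p\in S$, which gives the stated bounds. ∎
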